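\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}

\title[The critical step size]{The critical step size of backward-forward and forward-backward dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dynamical systems; monotone inclusion; backward-forward method; variable metric; cyclic monotonicity; periodic trajectories}

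\begin{document}

\begin{abstract}
Backward-forward and forward-backward dynamical systems need a small step size for general monotone inclusions, and no restriction for convex minimization. We describe the transition between these regimes in terms of the order of cyclic monotonicity. If both operators are $n$-cyclically monotone, all trajectories converge for step sizes up to $ce^{cn}$ times the cocoercivity constant, in every Hilbert space. This is optimal up to a logarithm in the exponent: at ratio $e^{Cn\log n}$ there are smooth, strongly monotone, finite-dimensional examples with periodic trajectories. Thus no finite order removes the step size restriction, although order four removes it for matrices. For $n\ge4$, every Jacobian of the vector field in our examples is Hurwitz.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, let $A:H\to2^H$ be maximally monotone, and let $B:H\to H$ be $\beta$-cocoercive. We consider the problem
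\begin{equation}\label{incl}
\text{find } x\in H \text{ with } 0\in Ax+Bx,
\end{equation}
and assume that it has a solution. Gautam, Sahu and Yao \cite{GSY} associated with \eqref{incl} the variable metric backward-forward and forward-backward systems
\begin{align}
\dot z(t)&=\lambda(t)\big[(I-\gamma M^{-1}B)J^M_{\gamma A}z(t)-z(t)\big],\tag{BF}\label{BF}\\
\dot z(t)&=\lambda(t)\big[J^M_{\gamma A}(I-\gamma M^{-1}B)z(t)-z(t)\big].\tag{FB}\label{FB}
\end{align}
Here $\gamma>0$ is the step size, $M$ is a fixed bounded, self-adjoint, strongly positive operator, and $J^M_{\gamma A}=(I+\gamma M^{-1}A)^{-1}$. We take $\lambda\ge0$ locally integrable with $\int_0^\infty\lambda=\infty$. The discrete backward-forward method is due to Attouch, Peypouquet and Redont \cite{APR}.

Known convergence results are of two kinds. For general operators, $\gamma$ must stay below a fixed multiple of $\beta$. Bo\c t and Csetnek \cite{BoCs} treat \eqref{FB} with $M=I$ and $\gamma<2\beta$. Abbas and Attouch \cite{AA} reach $4\beta$ by a monotonicity argument, written for a subdifferential $A$. The operator framework of \cite{GSY} has a restriction of the same type.

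When a convex potential is available, the restriction can be dropped. For gradient projection this goes back to Antipin \cite{An} and Bolte \cite{Bo}, and for $A=\partial f$, $B=\nabla g$ see \cite{AAS,AA,BoCs} and \cite[Theorem 3.10]{GSY}. The regularized Newton system in \cite{AA} amounts to \eqref{BF} with $A=\partial f$ and any cocoercive $B$. For \eqref{FB} with $A$ a normal cone, Lyapunov functions come from the regularized gap function \cite{Fu,XLW}.

How much of the potential structure is needed for large steps? There is a classical scale on which to ask this. Monotone operators are the $2$-cyclically monotone ones, while a maximally monotone operator is a subdifferential exactly when it is $n$-cyclically monotone for every $n$ \cite{Ro}. The scale does not depend on the metric $M$.

For either system and $m,n\in\{2,3,\dots,\infty\}$, define the \emph{critical step size} $\Gamma(m,n)$ as the supremum of all $\kappa$ with the following property. For all data as above such that $A$ is $m$-cyclically monotone, $B$ is $n$-cyclically monotone and
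\begin{equation}\label{kappa}
\gamma\|M^{-1}\|\le\kappa\beta,
\end{equation}
every trajectory converges weakly to an equilibrium.

Linearization suggests that $\Gamma(m,n)=\infty$ as soon as $\frac1m+\frac1n\le\frac12$ (Lemma \ref{linear}). Our main result shows that this prediction is false at every finite order, but fails only at exponentially large step sizes.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold for both \eqref{BF} and \eqref{FB}.
\begin{itemize}
\item[(i)] $\Gamma(m,n)=\infty$ if and only if $m=\infty$ or $n=\infty$.
\item[(ii)] $c\,e^{cn}\le\Gamma(n,n)\le e^{Cn\log n}$ for $2\le n<\infty$.
\item[(iii)] The upper bound in (ii) is witnessed by $C^\infty$, Lipschitz, strongly monotone maps $A,B$ on a Euclidean space, for which the system with $M=I$ and $\lambda=1$ has a nonconstant periodic trajectory. If $n\ge4$, then at every point all eigenvalues of the Jacobian of its vector field have negative real part.
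\end{itemize}
\end{theorem}

To our knowledge, neither a step size range that grows with the order nor a counterexample for $m,n\ge4$ was known. Part (iii) also shows that for these systems an analysis through spectra of Jacobians, of the kind used for local results in \cite{Az}, cannot give global convergence.

Both bounds are proved through the correlation of a trajectory with its time shifts. This device comes from the multiplier theory of Zames and Falb \cite{ZF}, whose inequalities in several dimensions require a gradient \cite{SK}. We replace them by an inequality for triangles with an exponentially small remainder (Lemma \ref{triangle}). Our continuation argument follows Megretski and Rantzer \cite{MR}. The idea of turning scalar correlation data into a destabilizing gradient map in higher dimension appears in \cite{KS,GTD}. The new ingredient in our examples is an $n$-cyclically monotone map built from a noisy binary search (Lemma \ref{tree}).

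Section \ref{s2} collects definitions and basic lemmas. Section \ref{s3} proves convergence for large step sizes, and Section \ref{s4} constructs the periodic trajectories.

\section{Preliminaries}\label{s2}

The norm of $H$ is $|\cdot|$, and $J_A=(I+A)^{-1}$. Standard facts on monotone operators are taken from \cite{BC}.

\begin{definition}
Let $2\le n<\infty$. An operator $P$ is \emph{$n$-cyclically monotone} if
\[
\sum_{k=1}^n\ip{p^k}{x^k-x^{k+1}}\ge0\qquad\text{whenever } p^k\in Px^k \text{ and } x^{n+1}=x^1 .
\]
We write $\cM_n$ for the class of maximally monotone operators with this property, and $\cM_\infty=\bigcap_n\cM_n$.
\end{definition}

Since points may be repeated, $\cM_{n+1}\subset\cM_n$. The defining inequality is preserved by translations, positive multiples, sums, averages, inversion, and the operation $P\mapsto L^*PL$ for linear $L$. In particular, for $P\in\cM_n$ the Yosida approximation $P_\eta=(P^{-1}+\eta I)^{-1}$, which is $\eta$-cocoercive, belongs to $\cM_n$. For a linear map $E$,
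\begin{equation}\label{small}
2n\|E\|\le\mu\quad\Longrightarrow\quad \mu I+E\in\cM_n .
\end{equation}
Indeed, the cyclic sum is $\frac\mu2\sum|x^k-x^{k+1}|^2+\sum\ip{E(x^k-x^1)}{x^k-x^{k+1}}$, and the last term is at least $-n\|E\|\sum|x^k-x^{k+1}|^2$.

\begin{lemma}\label{linear}
Let $A\in\cM_m$ and $B\in\cM_n$ be strongly monotone matrices, with $\frac1m+\frac1n\le\frac12$. For every $\gamma>0$, the eigenvalues of $J_{\gamma A}(I-\gamma B)-I$ and of $(I-\gamma B)J_{\gamma A}-I$ have negative real part.
\end{lemma}

\begin{proof}
The two matrices are similar. An eigenvalue of the first, with complex unit eigenvector $v$, equals $-\gamma(a+b)/(1+\gamma a)$, where $a=v^*Av$ and $b=v^*Bv$. By Asplund's theorem \cite{As}, the numerical range of an $n$-cyclically monotone matrix lies in the sector $|\arg\zeta|\le\pi/n$. Hence $\re(b\bar a)\ge0$, and so $\re[(a+b)(1+\gamma\bar a)]>0$.
\end{proof}

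For a continuous monotone map $P:H\to H$, put
\begin{gather*}
\omega(x,y)=\int_0^1\ip{P(x+s(y-x))}{x-y}\,ds,\\
D(x,y)=\ip{Px}{x-y}-\omega(x,y),\qquad q(x,y)=\ip{Px-Py}{x-y}.
\end{gather*}
Then $\omega$ is antisymmetric and additive along segments, and $0\le D\le q$. If $P$ is a gradient, $D$ is a Bregman distance and $\omega$ sums to zero around triangles. The next lemma bounds this sum by $D$, which may be far smaller than $q$.

\begin{lemma}\label{triangle}
Let $P:H\to H$ be continuous and $n$-cyclically monotone, with $n\ge3$. For $\delta>0$, set $\varepsilon=(1+\delta)^{1-\lfloor n/3\rfloor}$ and $e=\delta D+\varepsilon q$. Then
\[
|\omega(x,y)+\omega(y,z)-\omega(x,z)|\le e(x,y)+e(y,z)+e(x,z).
\]
\end{lemma}

\begin{proof}
The function $\phi(s)=\ip{P(x+s(y-x))-Px}{y-x}$ is nondecreasing, with $\phi(0)=0$, $\phi(1)=q(x,y)$ and $D(x,y)=\int_0^1(1-s)\,d\phi(s)$. Let $k=\lfloor n/3\rfloor$. Cut the segment from $x$ to $y$ at $s_j=1-(1+\delta)^{-j}$ for $0\le j<k$, and put $s_k=1$.

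On every piece but the last, $s_{j+1}-s_j=\delta(1-s_{j+1})\le\delta(1-s)$. The last piece has parameter length $\varepsilon$. So the sum of $q$ over the pieces is
\[
\sum_{j<k}(s_{j+1}-s_j)\big(\phi(s_{j+1})-\phi(s_j)\big)\le e(x,y).
\]
Cut the segments from $y$ to $z$ and from $x$ to $z$ in the same way. This gives a cycle of $3k\le n$ points. Apply cyclic monotonicity to it in both directions, and use $\ip{Pu}{u-u'}\le\omega(u,u')+q(u,u')$ for consecutive points $u,u'$.
\end{proof}

\section{Convergence of trajectories for large step sizes}\label{s3}

\subsection{Operator framework}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R;H)$. We put $\|\xi\|_1^2=\|\xi\|^2+\|\dot\xi\|^2$ on $W^{1,2}=W^{1,2}(\R;H)$, and $\xi_h(t)=\xi(t+h)$.

Let $P$ be Lipschitz and monotone with $P0=0$, let $\xi\in W^{1,2}$, and set $p=P\circ\xi$. To the pair $(P,\xi)$ we attach
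\[
F(h)=(p,\xi-\xi_h),\qquad Q=(p,\xi),\qquad W=\|\dot p\|\,\|\dot\xi\|.
\]
Then $F\in C^2$ and $F''(h)=(\dot p,\dot\xi_h)$. Hence $|F''|\le W$, and $F''(0)\ge0$ by monotonicity.

\begin{lemma}\label{one}
If $P\in\cM_n$ with $n\ge3$, then $F'(0)^2\le2QW/(n-2)$.
\end{lemma}

\begin{proof}
Integrate in $t$ the inequality for the cycle $0,\xi(t),\xi(t+h),\dots,\xi(t+(n-2)h)$. This gives $(n-2)F(h)+Q\ge0$. Thus $\frac12Wh^2+F'(0)h+Q/(n-2)\ge0$ for all real $h$.
\end{proof}

For two pairs $(P_i,\xi_i)$ with attached quantities $F_i,Q_i,W_i$, define
\begin{equation}\label{Psi}
\Psi(h)=F_1(h)-hF_1'(0)+\int_0^h(F_1+F_2).
\end{equation}

\begin{lemma}\label{two}
Let $P_1,P_2\in\cM_n$, let $\delta=1/100$, and suppose that $\varepsilon=(1+\delta)^{1-\lfloor n/3\rfloor}\le\delta$. Let $E>0$ satisfy $Q_i\le E$ and $\varepsilon W_i\le\delta E$ for $i=1,2$, and $\Psi(h)\le Eh^2$ on $[0,1]$. Then $|F_1'(0)|\le E/3$.
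\end{lemma}

\begin{proof}
Let $\omega_i(h)$, $D_i(h)$, $q_i(h)$, $e_i(h)$ be the integrals over $t$ of the quantities in Lemma \ref{triangle}, evaluated at $(\xi_i(t),\xi_i(t+h))$. Then $F_i=\omega_i+D_i$ and $0\le D_i\le q_i\le W_ih^2$. In particular $\omega_1'(0)=F_1'(0)$, and
\[
X=\sup_{0<h\le1}h^{-3/2}\Big(D_1(h)+\int_0^hD_2\Big)
\]
is finite. Put $Y=\delta(X+E)$. On $[0,1]$, both $e_1(h)$ and $\int_0^he_2$ are at most $Yh^{3/2}$.

Apply Lemma \ref{triangle} to the triples $(\xi_i(t),\xi_i(t+h),\xi_i(t+2h))$ and $(0,\xi_i(t),\xi_i(t+h))$, and integrate in $t$. We get
\begin{equation}\label{doubling}
|\omega_i(2h)-2\omega_i(h)|\le2e_i(h)+e_i(2h),\qquad|\omega_i(h)|\le e_i(h)+4Y.
\end{equation}

We estimate $\omega_1$ starting from small scales. By \eqref{doubling}, the values of $\omega_1(s)/s$ at $s=h$ and $s=h/2$ differ by at most $2Yh^{1/2}$. Summing over $h,h/2,\dots$ gives
\[
|\omega_1(h)-hF_1'(0)|\le7Yh^{3/2}\qquad(0\le h\le1).
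\]
Since $|\omega_1(1)|\le5Y$, it follows that $|F_1'(0)|\le12Y$ and $|\omega_1(h)|\le19Yh$.

We estimate $\omega_2$ starting from large scales. Let $k(h)=h^{-3/2}\int_0^h|\omega_2|$. The second inequality in \eqref{doubling} gives $k\le7Y$ on $[\frac12,1]$. The first gives $k(h)\le2^{-1/2}k(2h)+2Y$ for $h\le\frac12$. By induction, $k\le7Y$ on $(0,1]$.

Insert these bounds into $\Psi(h)\le Eh^2$ and discard $\int_0^hD_1\ge0$. This yields $X\le E+24Y$. Therefore $100Y\le2E+24Y$, and $|F_1'(0)|\le12Y\le12E/38$.
\end{proof}

We now normalize the systems. The change of time $t\mapsto\int_0^t\lambda$ reduces to $\lambda=1$. In the inner product $\ip{M\cdot}{\cdot}$, the operators $\gamma M^{-1}A$ and $\gamma M^{-1}B$ belong to $\cM_m$ and $\cM_n$, and \eqref{kappa} makes the second one $1/\kappa$-cocoercive. So we may take $M=I$ and $\gamma=1$. The systems become $\dot z=Tz-z$, where
\[
T=(I-B)J_A\ \text{ for \eqref{BF}},\qquad T=J_A(I-B)\ \text{ for \eqref{FB}}.
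\]
We always take $\kappa\ge1$. Then $T$ is $2\kappa$-Lipschitz, so solutions are global and unique.

The equilibria are the points $z^*=x^*-Bx^*$ for \eqref{BF} and $z^*=x^*$ for \eqref{FB}, where $x^*\in\Zer(A+B)$. Replacing $A$ and $B$ by $A(x^*+\cdot)+Bx^*$ and $B(x^*+\cdot)-Bx^*$ moves a given equilibrium to the origin and gives $0\in A0$, $B0=0$. To a state $z$ we attach $x$, $y$, $a\in Ay$ and $b=Bx$ as follows:
\begin{align*}
&\text{for \eqref{BF}:}&&x=y=J_Az,&&a=z-x;\\
&\text{for \eqref{FB}:}&&x=z,\quad y=J_A(x-Bx),&&a=x-Bx-y.
\end{align*}
In both cases $Tz-z=-(a+b)$. Our step size condition is
\begin{equation}\label{cond}
500\kappa^2\le1.01^{\lfloor\min\{m,n\}/3\rfloor-1}\qquad\text{or}\qquad160\kappa^4<\max\{m,n\}-2 .
\end{equation}
An infinite order in \eqref{cond} may be replaced by a large finite one.

\begin{proposition}\label{apriori}
In the normalized setting, assume \eqref{cond} and let $A$ be single-valued and Lipschitz. If $z,g\in W^{1,2}$ satisfy $\dot z=Tz-z+g$, then
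\[
E:=(a,y)+(b,x)+\|y-x\|^2\le10^4\kappa^3\big(\|g\|_1^2+|(g,z)|\big).
\]
\end{proposition}

\begin{proof}
Suppose not, and put $\eta=E/(100\kappa)>0$. Then
\[
\|b\|\le\sqrt{\kappa E},\qquad\|g\|_1\sqrt{\kappa E}\le\eta,\qquad|(g,z)|\le\eta .
\]
For each system we exhibit two pairs with $Q_i\le E$ and, for $h\ge0$,
\begin{equation}\label{goal}
|F_1'(0)-E|\le2\eta,\qquad W_i\le5\kappa^2E,\qquad\Psi(h)\le\frac{h^2}2\Big(F_1'(0)-\frac E{4\kappa}\Big).
\end{equation}

\emph{The system \eqref{FB}.} Take the pairs $(B,x)$ and $(A,y)$. Put $r=y-x$, so that $\dot x=r+g$ and $a=-b-r$. Since $(\dot x,x)=0$ and $F_1'(0)=-(b,\dot x)$,
\[
E=-(b,r)+(g,x)=F_1'(0)+(b,g)+(g,x).
\]
This proves the first claim in \eqref{goal}. As $\|r\|\le\sqrt E$, it also gives $\|b\|\ge0.99\sqrt E$, and hence $(b,x)\ge E/(2\kappa)$. The second claim holds because $\|\dot x\|\le1.01\sqrt E$, and $a,b,y$ are $2\kappa$-Lipschitz functions of $x$. Finally, $F_1'(h)-F_1'(0)=(b,\dot x-\dot x_h)$ and $(r,r-r_h)\ge0$, so
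\begin{align*}
\Psi'(h)&=-(r,x-x_h)-(r,r-r_h)+(b,g-g_h)\\
&\le h(\|r\|^2+2\eta)\le h\Big(E-\frac E{2\kappa}+2\eta\Big)\le h\Big(F_1'(0)-\frac E{4\kappa}\Big).
\end{align*}

\emph{The system \eqref{BF}.} Take the pairs $(A,x(-\,\cdot))$ and $(B,x(-\,\cdot))$. Then $F_1(h)=(a,x-x_{-h})$, $F_2(h)=(b,x-x_{-h})$ and $F_1'(h)=-(\dot a,x_{-h})$. The equation reads
\[
\dot x+\dot a+a+b=g .
\]
Pairing it with $z=x+a$ gives $E+\|a\|^2+(a,b)=(g,z)\le E$, so $\|a\|\le\|b\|$. Hence $\|\dot x\|,\|\dot a\|\le\|\dot z\|\le2.01\sqrt{\kappa E}$, which proves the second claim. Pairing it with $x$ gives $E-F_1'(0)=(g,z)-(g,a)$, which proves the first. Pairing it with $x-x_{-h}$ gives
\[
\Psi'(h)=(g,x-x_{-h})-\frac12\frac d{dh}\|x-x_{-h}\|^2 .
\]
Thus $\Psi(h)\le\frac12h^2\|g\|\,\|\dot x\|\le\frac32\eta h^2$, which implies the third.

\emph{Conclusion.} Under the first alternative in \eqref{cond}, Lemma \ref{two} applies and contradicts $F_1'(0)\ge0.98E$. For the second alternative, let $h\to0$ in the last inequality of \eqref{goal}. We obtain $F_2'(0)\le-F_1''(0)-E/(4\kappa)$. So $|F_i'(0)|\ge E/(4\kappa)$ for both $i$. This contradicts Lemma \ref{one}, applied to the operator of higher order.
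\end{proof}

\begin{theorem}\label{conv}
Let $A\in\cM_m$, let $B\in\cM_n$ be $\beta$-cocoercive, and let $\Zer(A+B)\ne\emptyset$. Assume \eqref{kappa}, where either $\kappa=1$, or $\kappa>1$ satisfies \eqref{cond}. Let $z$ be a trajectory of \eqref{BF} or \eqref{FB}.
\begin{itemize}
\item[(i)] $z(t)$ converges weakly to an equilibrium.
\item[(ii)] If $A+B$ is strongly monotone and $\inf\lambda>0$, the equilibrium is globally exponentially stable.
\end{itemize}
\end{theorem}

\begin{proof}
Normalize at an arbitrary equilibrium. For both systems,
\[
\ip{\dot z}z=-|\dot z|^2-\ip{\dot z}b-\ip ay-\ip bx,
\]
and therefore
\begin{equation}\label{energy}
\frac d{dt}|z|^2+|\dot z|^2\le|b|^2-2\ip bx\le\Big(1-\frac2\kappa\Big)|b|^2 .
\end{equation}
The main point is the estimate
\begin{equation}\label{L2}
\int_0^\infty|b|^2\le C(\kappa)|z(0)|^2 .
\end{equation}
For $\kappa=1$ it follows from \eqref{energy}. Steps 1 and 2 prove it under \eqref{cond}.

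\emph{Step 1.} Suppose first that $A$ is Lipschitz. Let $\mathcal W$ consist of the functions in $W^{1,2}$ that vanish on $(-\infty,0]$. For $g\in\mathcal W$ and $0\le\tau<1$, consider
\begin{equation}\label{forced}
\dot w=\tau Tw-w+g,\qquad w=0\text{ on }(-\infty,0].
\end{equation}
We claim that $w\in\mathcal W$.

For $\tau>0$, the map $\tau T$ has the same form as $T$. In \eqref{BF}, replace $B$ by $\tau B+(1-\tau)I$. In \eqref{FB}, replace $A$ by $A(\cdot/\tau)+\frac{1-\tau}\tau I$. The orders and $\kappa$ are preserved, and the new operator is $(1-\tau)$-strongly monotone. If $w\in\mathcal W$, the corresponding energy $E$ therefore satisfies $\|\tau Tw\|^2\le4\kappa^2E/(1-\tau)$. Also $\|w\|_1=\|\dot w+w\|\le\|\tau Tw\|+\|g\|$. Proposition \ref{apriori} now gives
\[
w\in\mathcal W\quad\Longrightarrow\quad\|w\|_1\le K\|g\|_1,
\]
with $K$ uniform for $\tau$ in any interval $[0,\tau_1]$, $\tau_1<1$.

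The claim holds for $\tau=0$. Suppose it holds for $\tau\le\tau_1$ and all $g$, and let $|\tau'-\tau|\le1/(4\kappa K)$. Starting from $w^0=0$, let $w^{j+1}$ solve \eqref{forced} with parameter $\tau$ and forcing $g+(\tau'-\tau)Tw^j$. By induction, $\|w^j\|_1\le2K\|g\|_1$. By Gronwall's lemma, on each bounded interval $|w^{j+1}(t)-w^j(t)|$ is at most a constant times $\int_0^t|w^j-w^{j-1}|$. So the iterates converge locally uniformly to the solution with parameter $\tau'$, which then lies in $\mathcal W$. Finitely many such steps reach $\tau_1$, and the claim follows.

\emph{Step 2.} Return to a general $A$ and to the trajectory $z$. Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $\chi z$ solves \eqref{forced} with $\tau=1$, for some $g\in\mathcal W$ supported in $[0,1]$ with $\|g\|_1\le C(\kappa)|z(0)|$.

Keep this $g$, take $\tau<1$, and replace $A$ by the Lipschitz operator $\tau A_{1-\tau}\in\cM_m$, whose resolvent is $\tau J_A+(1-\tau)I$. By Step 1, Proposition \ref{apriori} applies to the solution $w^\tau$. The associated function $b^\tau$ thus satisfies
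\[
\|b^\tau\|^2\le10^4\kappa^4\big(\|g\|_1^2+|(g,w^\tau)|\big).
\]
As $\tau\to1$, we have $w^\tau\to\chi z$ locally uniformly, and $b^\tau(t)\to b(t)$ for $t\ge1$. Fatou's lemma, together with Gronwall's lemma on $[0,1]$, gives \eqref{L2}.

\emph{Step 3.} By \eqref{energy} and \eqref{L2}, $|z(t)|$ has a finite limit and $\dot z\in L^2$. The functions $\dot z$ and $b$ are Lipschitz and square integrable, so they tend to $0$. Hence $a$, $x-z$ and $y-z$ tend to $0$ as well. Graphs of maximally monotone operators are sequentially weak-strong closed. Every weak cluster point $\bar z$ therefore satisfies $0\in A\bar z$ and $B\bar z=0$, and is an equilibrium. Since the distance from $z(t)$ to every equilibrium has a limit, Opial's lemma gives (i).

For (ii), let $A+B$ be $\mu$-strongly monotone. In both systems $|y-x|\le|\dot z|$, so $\mu|y|\le|a+By|\le(1+\kappa)|\dot z|$. It follows that $|z|$ is at most a constant times $|\dot z|$. By \eqref{energy} and \eqref{L2}, there is $K'$ such that
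\[
\sup_{t\ge s}|z(t)|^2+\int_s^\infty|z|^2\le K'|z(s)|^2\qquad(s\ge0).
\]
Then $t|z(s+t)|^2\le K'^2|z(s)|^2$, so $|z|$ is halved in a fixed time. This proves (ii).
\end{proof}

\subsection{Function framework}

If one order is infinite, \eqref{cond} holds for every $\kappa$. This contains the mixed cases recalled in the introduction, and treats both operators and both systems at once.

\begin{corollary}\label{pot}
Let $A$ be maximally monotone, let $B$ be cocoercive, and let $\Zer(A+B)\ne\emptyset$. If at least one of $A$ and $B$ is the subdifferential of a proper lower semicontinuous convex function, then the conclusions of Theorem \ref{conv} hold for every $\gamma>0$ and every $M$.
\end{corollary}

\section{Examples with periodic trajectories}\label{s4}

In this section $c$ and $C$ denote positive absolute constants,  and $n$ is finite and large. This suffices because the classes $\cM_n$ are nested.

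\subsection{A cyclically monotone map built from binary search}

Fix $d\ge1$ and put $R=2^{d+1}-1$. Label the vertices of the complete binary tree of depth $d$ by $1,\dots,R$, so that each label exceeds those in its left subtree and is below those in its right subtree. The leaves carry the odd labels. Put $\theta=1/(4n)$ and $\sigma(t)=(1+e^{-\theta t})^{-1}$.

Given $y\in\R^R$, a walker starts at the root. At an inner vertex $j$, it moves left with probability $\sigma(y_j)^2$, moves right with probability $(1-\sigma(y_j))^2$, and otherwise stops. At a leaf it stops. Let $\mu_j(y)>0$ be the probability that it stops at $j$.

\begin{lemma}\label{tree}
For every $d$, the following smooth map on $(0,\infty)^R\times\R$ is $n$-cyclically monotone:
\[
P(x,s)=\bigg(\Big(-\frac{s^2\mu_j(\log x)}{12n^2x_j}\Big)_{j=1}^R,\ s\bigg).
\]
Here $\log x$ is taken coordinatewise.
\end{lemma}

\begin{proof}
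Take a cycle $(x^k,s_k)_{k=1}^n$, and write $y^k=\log x^k$ and $t_j^k=y_j^{k+1}-y_j^k$. The cyclic sum is
\[
\frac12\sum_k(s_k-s_{k+1})^2+\frac\Sigma{12n^2},\qquad\Sigma=\sum_{k,j}s_k^2\mu_j(y^k)\big(e^{t_j^k}-1\big).
\]
Let $\bar s=\min|s_k|$ and $\varrho=\max|s_k|-\bar s$. The first term is at least $\varrho^2/(2n)$, so it suffices to show that $\Sigma\ge-6n\varrho^2$. If $\bar s=0$, then $\Sigma\ge-\sum s_k^2\ge-n\varrho^2$. Assume $\bar s>0$.

Let $S_j$ be the length of the interval $[\min_ky_j^k,\max_ky_j^k]$, and let $\bar y_j$ be its point nearest to $0$. Put
\[
\bar\mu=\mu(\bar y),\qquad m_j=\min\Big\{\frac{S_j^2}{2n},S_j\Big\},\qquad l_j^k=\log\frac{s_k^2\mu_j(y^k)}{\bar s^2\bar\mu_j}.
\]
The function $\psi(t)=e^t-1-t$ satisfies $\psi(t)\ge\tau|t|-\tau^2$ for $0\le\tau\le1$, as one checks by minimizing over $t$. Hence
\[
e^l(e^t-1)=t+\psi(t+l)-\psi(l)\ge t+\tau|t|-2\tau^2-2\psi(l).
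\]
Use this with $\tau=\min\{1,S_j/(2n)\}$. Since $\sum_kt_j^k=0$ and $\sum_k|t_j^k|\ge2S_j$, we obtain
\begin{equation}\label{Sigma}
\Sigma\ge\bar s^2\sum_j\bar\mu_jm_j-2\sum_k\sum_j\bar s^2\bar\mu_j\psi(l_j^k).
\end{equation}
With $r=\bar s/|s_k|$, and with $\KL$ denoting relative entropy, the last inner sum equals
\[
s_k^2(1-r^2+2r^2\log r)+\bar s^2\KL\big(\bar\mu\,|\,\mu(y^k)\big).
\]
Because $\log r\le r-1$, the first term is at most $s_k^2(1-r)^2(1+2r)\le3\varrho^2$.

To bound the second, write $\bar\sigma=\sigma(\bar y_j)$. The relative entropy between the two decision rules at an inner vertex $j$ is
\[
2\theta\int_{\bar y_j}^{y_j^k}(\sigma(t)-\bar\sigma)\,dt .
\]
Along this integral $t$ moves away from $0$, so $|\sigma(t)-\bar\sigma|\le\bar\sigma(1-\bar\sigma)\min\{\theta|t-\bar y_j|,2\}$. The entropy at $j$ is therefore at most
\[
2\bar\sigma(1-\bar\sigma)\min\{\theta^2S_j^2/2,\,2\theta S_j\}\le2\bar\sigma(1-\bar\sigma)\,\frac{m_j}{2n}.
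\]
The stopping vertex determines the path. Also, $\bar\mu_j$ equals $2\bar\sigma(1-\bar\sigma)$ times the probability of reaching $j$ under $\bar y$. The chain rule for relative entropy thus gives $\KL(\bar\mu\,|\,\mu(y^k))\le\frac1{2n}\sum_j\bar\mu_jm_j$. Substituting in \eqref{Sigma} yields $\Sigma\ge-6n\varrho^2$.
\end{proof}

\subsection{Two loops}

A \emph{loop} of period $\Theta$ consists of a smooth $n$-cyclically monotone map $P$ on an open convex subset of a Euclidean space, and a smooth $\Theta$-periodic curve $\xi$ in that set. Its \emph{correlation} is
\[
h\longmapsto\int_0^\Theta\ip{P\xi(t)}{\xi(t)-\xi(t+h)}\,dt .
\]
Positive multiples and dilations $h\mapsto\rho h$, $\rho>0$, of correlations are again correlations.

\begin{lemma}\label{loops}
Let $\ell=n^2$, and let $\Theta\ge8\ell$ be a multiple of $2\pi$. There are correlations $F,G$ of period $\Theta$ with $F'(0)\ge1$, $G'(0)\le-1$ and
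\begin{equation}\label{Z}
Z(h):=hF'(0)-F(h)-\int_0^hG\ \ge\ 2\min\{h^2,h\}\qquad(0\le h\le\Theta-4\ell).
\end{equation}
Their $C^6$ norms are at most $e^{Cn\log n}$, independently of $\Theta$.
\end{lemma}

\begin{proof}
Let $d=\lceil200\,n\log n\rceil$.

\emph{A linear loop.} By \eqref{small}, multiplication by $2n-i$ on $\mathbb C^{d+1}$ is $n$-cyclically monotone. Let coordinate $j$ rotate with frequency $2^j$ on a circle of suitable radius. We obtain the correlation
\[
F(h)=\sum_{j=0}^dc_j2^{-j}\phi(2^jh),\qquad\phi(t)=2n(1-\cos t)+\sin t,
\]
where we choose $c_j=\alpha(1-\alpha)^j$ and $\alpha=1/(40n)$. Then $F'(0)=1-\eta$, with $\eta=(1-\alpha)^{d+1}\le n^{-5}$. For $t\ge0$ we have $\phi(t)\le\min\{t+nt^2,5n\}$. In particular, $F\le1/4$.

Given $h>0$, let $k$ be the number of $j\in\{0,\dots,d\}$ with $2^jh\le1$. Summing geometric series gives
\[
\frac{F(h)}h-F'(0)\le n\sum_{j<k}c_j2^jh+\sum_{j=k}^dc_j\Big(\frac{5n}{2^jh}-1\Big)\le3nc_k+10nc_k-\frac{c_k}\alpha+\eta\le\eta .
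\]
Moreover, $n\sum_{j\le d}c_j2^j\le3n2^dc_{d+1}\le2^d\eta$. Hence
\begin{equation}\label{Fb}
F(h)-hF'(0)\le n^{-5}\min\{2^dh^2,h\}\qquad(h\ge0).
\end{equation}

\emph{A loop in the tree.} We use the map $P/12$, with $P$ from Lemma \ref{tree}. Put $L=4n\log(4d)$ and $\Delta=\ell/R$. Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'\ge1$ on $[\frac14,\frac34]$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. On $[-2\ell,\Theta-2\ell]$ define
\[
s(t)=\ell^{-1/2}\zeta(t/\ell),\qquad y_j(t)=-L+2L\chi(t/\ell+2)-2L\chi(t/\Delta-j+1),
\]
and $x_j=e^{y_j}$. Extend these functions periodically. Thus all the $y_j$ rise to $L$ while $s=0$, and then fall to $-L$ one after another during $[0,\ell]$. The correlation $G$ satisfies
\[
12\,G(h)=\frac12\int_0^\Theta(s-s_h)^2+\frac1{12n^2}\int_{-\ell}^{2\ell}s(t)^2\sum_j\mu_j(y(t))\big(e^{y_j(t+h)-y_j(t)}-1\big)\,dt .
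\]
The first term is at most $\min\{3,Ch^2/\ell^2\}$. For $0\le h\le\Theta-4\ell$, every summand in the second term is nonpositive, so $G(h)\le1/4$.

Let $j$ be a leaf, and let $t$ lie in the second quarter of $[(j-1)\Delta,j\Delta]$. Such times have total measure at least $\ell/8$. We have $y_i(t)=-L$ for $i<j$ and $y_i(t)=L$ for $i>j$, so
\[
\mu_j(y(t))=\sigma(L)^{2d}\ge\Big(1-\frac1{4d}\Big)^{2d}\ge\frac12 .
\]
Also, $y_j(t)-y_j(t+h)\ge\min\{h/\Delta,1\}$ for $0\le h\le1$. In that range, and for large $n$, it follows that
\begin{equation}\label{Gb}
G(h)\le Cn^{-4}h^2-cn^{-2}\min\{h/\Delta,1\}\le-\tfrac c2n^{-4}\min\{2^dh,1\}.
\end{equation}

For large $n$, \eqref{Fb} and \eqref{Gb} give $Z(h)\ge2n^{-5}h^2$ on $[0,1]$. On $[1,\Theta-4\ell]$ we have $Z(h)\ge(1-\eta)h-\frac14-\frac h4\ge\frac h4$. Multiplying $F$ and $G$ by $n^5$ gives \eqref{Z} and the claims on $F'(0)$ and $G'(0)$.

Finally, $2^d$, $e^L$ and $1/\Delta$ are at most $e^{Cn\log n}$, and $P(x(t),s(t))$ vanishes outside an interval of length $3\ell$ in each period. Differentiating under the integral in the definition of a correlation gives the $C^6$ bounds.
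\end{proof}

Inequality \eqref{Z} says nothing about short negative shifts, where $G$ is very large. The next step absorbs these by means of a long period.

\begin{proposition}\label{scalar}
There are correlations $F,G$ of period $2\pi$ with $|F'(0)|,|G'(0)|\ge1$, and a smooth $2\pi$-periodic $f$ with $f(0)=0$, such that for all $h$
\begin{equation}\label{fFG}
f(h)\ge F(h)+\sin^2(h/2),\qquad f'(0)-f'(h)\ge G(h)+\sin^2(h/2).
\end{equation}
The $C^6$ norms of $f$, $F$ and $G$ are at most $e^{Cn\log n}$.
\end{proposition}

\begin{proof}
Let $\Lambda=e^{Cn\log n}\ge9\ell$ be the bound in Lemma \ref{loops}, and apply that lemma with $\Theta\in[\Lambda^3,2\Lambda^3]$. We have $Z(h+\Theta)=Z(h)+Z(\Theta)$, and $|Z|\le\Lambda^2$ on $[-4\ell,0]$. By \eqref{Z}, the number $K=Z(\Theta)-\Theta/2$ therefore lies in $[\Theta,2\Lambda\Theta]$.

Let $\varphi_0(h)=\sin^2(\pi h/\Theta)$. Let $\varphi_1\ge0$ be a fixed smooth bump, rescaled to have integral $1$ and support in $[-2/\Lambda,-1/\Lambda]$, and extended periodically. Put $\varphi=\varphi_0+K\varphi_1$. By the choice of $K$, the function $\Xi(h)=Z(h)-\int_0^h\varphi$ is $\Theta$-periodic. We check that $\Xi\ge\varphi_0$, using $\varphi_0\le\min\{h^2,1\}$.
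\begin{itemize}
\item On $[0,\Theta-4\ell]$ the bump vanishes, and \eqref{Z} gives $\Xi\ge\min\{h^2,h\}$.
\item On $[-2/\Lambda,0]$ we have $\Xi\ge Z\ge h^2$, because $Z(0)=Z'(0)=0$, $Z''(0)\ge4$ and $|Z'''|\le2\Lambda$.
\item On $[-4\ell,-2/\Lambda]$ we have $\Xi\ge K-\Lambda^2\ge1$.
\end{itemize}
Thus $\hat f=F+\Xi$ satisfies $\hat f\ge F+\varphi_0$ and $\hat f'(0)-\hat f'=G+\varphi\ge G+\varphi_0$. With $\rho=\Theta/(2\pi)$, the functions $\hat f(\rho\,\cdot)$, $F(\rho\,\cdot)$ and $\rho G(\rho\,\cdot)$ have the required properties.
\end{proof}

\subsection{From loops to trajectories}

Regard $\mathbb C^N$ as a real Euclidean space. Put
\[
\Omega=\operatorname{diag}(i,2i,\dots,Ni),\qquad U_t=e^{t\Omega},\qquad\Phi_{p,v}(h)=\ip v{p-U_hp}.
\]
Call an operator \emph{equivariant} if it commutes with every $U_t$.

\begin{lemma}\label{realize}
Let $(P,\xi)$ be a loop of period $2\pi$ with correlation $F$, where $\xi$ is a trigonometric polynomial of degree at most $N$. Let $p,v\in\mathbb C^N$. If $p$ has no zero coordinate and $\Phi_{p,v}\ge F$, then there is an equivariant $S\in\cM_n$ with $v\in Sp$.
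\end{lemma}

\begin{proof}
We can write $\xi(t)=\xi_0+\mathcal LU_tp$ with $\mathcal L$ real linear. On the compact convex hull $\mathcal K$ of $\{U_tp:t\in\R\}$, define
\[
S_0x=\int_0^{2\pi}U_t^*\mathcal L^*P(\xi_0+\mathcal LU_tx)\,dt .
\]
This map is continuous, equivariant and $n$-cyclically monotone, and $\Phi_{p,S_0p}=F$. The hypothesis therefore says that $v-S_0p$ lies in the normal cone $N_{\mathcal K}(p)$. Take $S=S_0+N_{\mathcal K}$. By Brouwer's theorem, $x\mapsto\operatorname{proj}_{\mathcal K}(w-S_0x)$ has a fixed point for every $w$. So $I+S$ is onto, and $S$ is maximally monotone by Minty's theorem.
\end{proof}

\begin{theorem}\label{cycle}
For each of \eqref{BF} and \eqref{FB}, with $M=I$ and $\lambda=1$, there are $C^\infty$, Lipschitz, strongly monotone maps $A,B\in\cM_n$ on some $\mathbb C^N$, and numbers $\beta,\gamma>0$, such that $B$ is $\beta$-cocoercive, $\gamma/\beta\le e^{Cn\log n}$, and the system has a nonconstant periodic trajectory.
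\end{theorem}

\begin{proof}
\emph{Step 1: three model pairs.} Take $f,F,G$ from Proposition \ref{scalar}, and let $\Lambda=e^{Cn\log n}$ now be a large bound for their $C^6$ norms. Write
\[
f(h)=\re\sum_{k\ge1}f_k(1-e^{ikh}),\qquad|f_k|\le2\Lambda k^{-6},
\]
and let $f^N$ be the $N$th partial sum. Set $p_k=k^{-3}$ and $v_k=k^3\bar f_k$ for $k\le N$. Then
\[
\Phi_{p,v}=f^N,\qquad\Phi_{\Omega p,-v}=\Phi_{p,\Omega v}=(f^N)'(0)-(f^N)'.
\]
We call $(p,v)$, $(\Omega p,-v)$ and $(p,\Omega v)$ the model pairs. In the norm $|w|_*=|\Omega w|$, the vectors $p,v,\Omega p,\Omega v$ have size at most $3\Lambda$, for every $N$. Moreover, $\Phi_{p',v'}$ and its first two derivatives are bounded by $2|p'|_*|v'|_*$.

\emph{Step 2: perturbation.} We claim that, for large $N$, the conclusion of Lemma \ref{realize} holds for every pair $(p',v')$ whose components are within $|\cdot|_*$-distance $\Lambda^{-3}$ of a model pair, provided $p'$ has no zero coordinate.

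Consider the first model pair, and put $\eta=1/(50\Lambda)$. Replace the curve defining $F$ by its Fourier sum of degree $N$, and call the resulting correlation $F^N$. For large $N$, both $F^N-F$ and $\Phi_{p',v'}-f$ are bounded by $\eta$, together with their first two derivatives. By \eqref{fFG}, $f'(0)=F'(0)$. So the ratio $\tau=\Phi_{p',v'}'(0)/(F^N)'(0)$ satisfies $|\tau-1|\le4\eta$. The function
\[
(\Phi_{p',v'}-\tau F^N)-(f-F)
\]
vanishes at $0$ together with its derivative, and its second derivative is bounded by $8\eta\Lambda$. On $[-\pi,\pi]$ its absolute value is at most $4\eta\Lambda h^2\le\sin^2(h/2)$. Hence $\Phi_{p',v'}\ge\tau F^N$, and Lemma \ref{realize} applies. For the other two model pairs, use $f'(0)-f'$ and $G$ in place of $f$ and $F$. Fix such an $N$.

\emph{Step 3: regularization.} Let $(p',v')$ be within distance $\Lambda^{-3}/2$ of a model pair, again with no zero coordinate in $p'$. We construct an equivariant, smooth, strongly monotone, $\frac14\Lambda^{-5}$-cocoercive map $S[p',v']\in\cM_n$ that sends $p'$ to $v'$.

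Put $v''=v'-\mu p'$ and $p''=p'-\mu v''$. Choose $\mu\in[\frac12\Lambda^{-5},\Lambda^{-5}]$ so that $p''$ has no zero coordinate, which excludes only finitely many values. Step 2 gives an equivariant $S\in\cM_n$ with $v''\in Sp''$. Its Yosida approximation satisfies $S_\mu p'=v''$.

Convolve $S_\mu$ with a radial mollifier of small support. The result $\tilde S$ is smooth, equivariant, $\mu$-cocoercive and in $\cM_n$. Let $E$ be the complex diagonal matrix with $Ep'=v''-\tilde Sp'$. It tends to $0$ with the radius of the mollifier. For small radius, $\mu I+E$ is strongly monotone, $1$-cocoercive and, by \eqref{small}, in $\cM_n$. Take $S[p',v']=\tilde S+\mu I+E$.

\emph{Step 4: the trajectories.} Let $\nu=\Lambda^5$. For \eqref{FB}, take
\[
\gamma=\nu^2,\qquad B=S[p,v],\qquad A=S\big[\Omega p+p/\nu,\,-v-\Omega p/\nu\big](\,\cdot/\nu).
\]
The curve $z(t)=U_{\nu t}p$ satisfies $\dot z+\gamma A(z+\dot z)+\gamma Bz=0$. This is equivalent to $z+\dot z=J_{\gamma A}(z-\gamma Bz)$.

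For \eqref{BF}, take
\[
\gamma=\nu,\qquad A=S[p,v],\qquad B=\nu\,S\big[p,\,\Omega v+(\Omega p-v)/\nu\big].
\]
Let $x(t)=U_{-\nu t}p$ and $z=x+\gamma Ax=U_{-\nu t}(p+\nu v)$. Then $x=J_{\gamma A}z$, and $\dot z=-\gamma(Ax+Bx)=(I-\gamma B)x-z$.

In both cases $z$ is periodic and nonconstant, and $\gamma/\beta\le4\Lambda^{15}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{conv} gives
\[
\Gamma(m,n)\ge c\max\big\{e^{c\min\{m,n\}},\ \max\{m,n\}^{1/4}\big\},
\]
including the cases of infinite order. Theorem \ref{cycle} and the nesting of the classes give $\Gamma(m,n)\le e^{Ck\log k}$ when $k=\max\{m,n\}$ is finite. This proves (i), (ii) and the first assertion of (iii). The derivatives of the maps in Theorem \ref{cycle} are strongly monotone and $n$-cyclically monotone, being limits of difference quotients. The chain rule and Lemma \ref{linear} give the assertion on Jacobians.
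\end{proof}

\begin{remark}
The unperturbed model pairs give periodic solutions of the doubly nonlinear equations $A\dot x+Bx=0$ and $\frac d{dt}(Ax)+Bx=0$, namely $x(t)=U_tp$ and $x(t)=U_{-t}p$. The classical theories of these equations \cite{CV,DS} assume that one operator is a subdifferential. Our examples show that a strict Lyapunov function need not exist when this assumption is replaced by any finite order of cyclic monotonicity of both operators.
\end{remark}

\section{Conclusions}

On the scale of cyclic monotonicity, the backward-forward and forward-backward systems converge for all step sizes exactly when one of the two operators is required to be a subdifferential. For two operators of order $n$, the logarithm of the critical step size is $n^{1+o(1)}$. We have not removed the factor $\log n$ between the two bounds, and we have not optimized the constants. The dimension of our examples depends on $n$, and we do not know whether examples of every order exist in one fixed dimension.

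\end{document}
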